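# The Dimension of Multiple Cover Faces of the Multiple Knapsack Polytope

Claude

*Autonomous unpublished manuscript*

In this paper we determine how far a minimal multiple cover inequality can be from defining a facet. For a cover with $n$ items and $m$ knapsacks, we work in the $nm$-dimensional multiple knapsack polytope of these items and knapsacks. Following Ferreira, Martin and Weismantel, we assume that every item fits into every knapsack and that no variable vanishes on the induced face. For two knapsacks we prove that this face has dimension at least $2n-2$, and we give a polynomial-time facet test for covers known to be minimal. For $3\le m<n$ the smallest possible dimension is $n+\Theta(m\sqrt n+m^2)$. With three knapsacks it can also happen that every facet containing the face needs integer coefficients of size $n^{\Omega(n)}$. Finally, the facet property is NP-complete for every fixed number $m\ge3$ of identical knapsacks, even if a certificate of minimality is supplied.

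## 1 Introduction and Notation

Consider items $S=\{1,\dots,n\}$ with weights $0<f_1\le\dots\le f_n$ and knapsacks $J=\{1,\dots,m\}$, $m\geq 2$, with capacities $F_k\ge f_n$. A *valid assignment* is a vector $x\in\{0,1\}^{S\times J}$ that places each item in at most one knapsack and respects all capacities. The convex hull $MK$ of the valid assignments is the *multiple knapsack polytope*. Its dimension is $nm$.

The set $S$ is a *multiple cover* if its total weight exceeds the total capacity. It is *minimal* if, for every $i\in S$, all items other than $i$ can be packed. The *multiple cover inequality*

$$\sum_{i\in S}\sum_{k\in J}x_{ik}\le n-1$$

then induces a nonempty face $\Phi$ of $MK$. We call the vertices of $\Phi$ *tight assignments*. The cover is *proper* if every variable equals one in some tight assignment.

Ferreira, Martin and Weismantel [FMW93] characterized the proper minimal multiple covers for which $\Phi$ is a facet. Their condition is short for identical knapsacks. For general capacities it involves an exchange graph and a rank condition, and they suspect that these complications cannot be avoided. Our aim is to find out how much simplification is possible.

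Let $D(n,m)$ be the minimum of $\dim\Phi$ over all proper minimal multiple covers with $n$ items and $m$ knapsacks. Our main result is that, for all $n>m$,

$$D(n,2)=2n-2,\qquad D(n,m)=n+\Theta(m\sqrt n+m^2)\quad\text{if } m\ge3,$$

with absolute constants. Thus a third knapsack raises the dimension of the polytope from $2n$ to $3n$, but lowers the guaranteed dimension of the face from $2n-2$ to $n+\Theta(\sqrt n)$.

Section 2 reviews earlier work. Section 3 treats two knapsacks. Section 4 proves the bounds for $m\ge3$, followed by the results on coefficients and complexity. Section 5 draws some conclusions.

We use the following notation. For a vector $v$ and an index set $I$, put $v(I):=\sum_{i\in I}v_i$. We write $[i,j]$ for $\{i,\dots,j\}$, and $B-i+j$ for $(B\setminus\{i\})\cup\{j\}$. The set of items that $x$ places in knapsack $k$ is $B_k(x)$, and the *waste* of that knapsack is $F_k-f(B_k(x))$. Put $\delta:=f(S)-F(J)>0$. An assignment that omits exactly the item $o$ satisfies

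$$\sum_{k\in J}\bigl(F_k-f(B_k(x))\bigr)=f_o-\delta. \tag{1}$$

In particular, $\delta\le f_1$ for a minimal cover. Since item 1 can replace any other item, one tight assignment omitting item 1 certifies minimality.

An *equation* of $\Phi$ is a vector $a\in\mathbb R^{S\times J}$ for which $a^Tx$ is constant on $\Phi$. The equations form a linear space $E$ containing the all-ones vector $\mathbf 1$, and $\dim\Phi=nm-\dim E$.

## 2 Covers and Multiple Covers: a Brief Overview

For a single knapsack, a minimal cover inequality always defines a facet of the polytope on the items of the cover ([B75], [HJP75], [W75]). For identical knapsacks the following is known.

**Theorem 2.1** ([FMW93, Theorem 3.2.2]) *Let $S$ be a minimal multiple cover and let all capacities be equal. Then $\Phi$ is a facet if and only if some tight assignment places different numbers of items in two knapsacks.* ■

For general capacities, [FMW93] defines an *exchange graph* on $S\times J$. Every equation is constant on each of its $d$ components, so $\dim\Phi\ge nm-d$. Counting the ones of an assignment in each component gives its *cardinality vector*. By Corollary 3.2.6 of that paper, $\Phi$ is a facet exactly when the cardinality vectors of the tight assignments span $\mathbb R^d$. For identical knapsacks $d=m$, and the non-facet examples in [FMW93] have codimension two. We know of no later work on the worst-case dimension of $\Phi$. The multi-cover inequalities of [DLZ21] concern a different polytope, in which several knapsack constraints act on the same variables.

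Chen and Zhu [CZ22] proved that recognizing facets of the single knapsack polytope is $D^p$-complete, but polynomial if the inequality has a fixed number of distinct coefficients. Theorem 4.4.3 below shows that, unless P = NP, the latter result fails for three knapsacks even when all coefficients are one.

We will need the exchange argument of [FMW93] in the following form.

**Lemma 2.2** *Let $x^0$ be a tight assignment omitting item 1. Every set $B_k(x^0)$ is nonempty. With $t_k:=|B_k(x^0)|$ and $h_k:=\max B_k(x^0)$, the following hold.*

*(a) Every equation is constant on $[1,h_k]\times\{k\}$.*

*(b) At most $t_k$ items of $[h_k+1,n]$ fit into knapsack $k$.*

**Proof.** By (1), $f(B_k(x^0))+f_1>F_k$. This gives nonemptiness and (b). For $i<h_k$, put item 1 in place of $i$, doing nothing if $i=1$. The result is tight and omits $i$. Putting $i$ in place of $h_k$ now gives another tight assignment. Hence $a_{ik}=a_{h_kk}$ for all $a\in E$. ■

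**Example 2.3** For $n>m$, take unit weights and positive integer capacities with sum $n-1$. This is a proper minimal multiple cover, so $D(n,m)$ is well defined. Every tight assignment fills every knapsack, whence $\dim\Phi\le nm-m$. ■

## 3 The Case of Two Knapsacks

For two knapsacks, the components of the exchange graph can be replaced by three intervals.

**Theorem 3.1** *Let $S$ be a proper minimal multiple cover for two knapsacks. Number the knapsacks so that some tight assignment $x^0$ omitting item 1 places item $n$ in knapsack 2. Then there is $u\in[1,n-1]$ such that every equation is constant on each of the sets*

$$[1,u]\times\{1\},\qquad [u+1,n]\times\{1\},\qquad S\times\{2\}.$$

*Moreover, $\dim\Phi\ge2n-2$. Consequently, $D(n,2)=2n-2$.*

**Proof.** Call $B\subseteq S$ *good* if $B=B_1(x)$ for a tight assignment $x$. Call it *high* if $f(B)>F_1$. Call it *low* if $B\ne S$ and $f(B)+f_j<F_1+\delta$ for all $j\notin B$. The complement of $B+j$ fits into knapsack 2 exactly when $f(B)+f_j\ge F_1+\delta$. Since $\delta\le f_1$, every set has exactly one of the three properties.

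The *neighbours* of $B$ are the sets $B-i+j$ with $i\in B$ and $j\notin B$. Put $B^0:=B_1(x^0)$ and $t:=|B^0|$. The identity $f(B-i+j)+f_i=f(B)+f_j$ and the ordering of the weights give three facts.

- **(F1)** A high set has no low neighbour.
- **(F2)** Replacing an item by one of larger index keeps a high set high and a non-low set non-low.
- **(F3)** The set $B^0$ has no low neighbour, since $f(B^0)+f_1\ge F_1+\delta$.

By Lemma 2.2, every equation is constant on $S\times\{2\}$, and subtracting a multiple of $\mathbf 1$ makes it zero there. Thus $\dim E=1+\dim E'$, where $E'$ consists of the vectors $a\in\mathbb R^S$ for which $a(B)$ has the same value $\alpha$ on all good sets.

Fix a nonconstant $a\in E'$, if there is one. We show that $a$ is constant on an initial interval of $S$ and on its complement. *Level $s$* is the family of $s$-subsets of $S$, where $1\le s\le n-1$. A level is *mixed* if it contains both a low and a high set. Since $a$ is nonconstant, no set in a level has the same $a$-value as all its neighbours.

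*Claim 1. If level $s$ is mixed, then $a$ has the asserted form and $s\ne t$.*

Some low set has a value different from $\alpha$, since otherwise a low set and all its neighbours would have value $\alpha$ by (F1). The same holds for high sets.

Let $\mathcal N_-$ and $\mathcal N_+$ consist of the $s$-sets of value below and above $\alpha$, respectively. Each family is connected under the neighbour relation, because monotone exchanges lead from any member to a fixed minimizer or maximizer of $a$. Neither family contains a good set. By (F1), each is therefore entirely low or entirely high. After changing the sign of $a$ if necessary, $\mathcal N_-$ is nonempty and low, and $\mathcal N_+$ is nonempty and high. In particular, no member of $\mathcal N_-$ has a neighbour in $\mathcal N_+$.

This forces $a$ to take only two values. That is part of the classification of splits of hypersimplices in [HJ08], and we include a direct argument. Choose $i,j$ with $a_i=\mu:=\min a$ and $a_j=M:=\max a$. For every $(s-1)$-set $C\subseteq S\setminus\{i,j\}$, the sets $C+i$ and $C+j$ are neighbours. Hence

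$$\alpha-a(C)\le\mu\quad\text{or}\quad\alpha-a(C)\ge M. \tag{2}$$

The first alternative occurs because some $s$-set of maximum value contains $j$ but not $i$. The second occurs by symmetry. So there are neighbours $C=Q+j'$ and $C'=Q+i'$ satisfying the first and the second alternative, respectively. Necessarily $a_{j'}=M$, $a_{i'}=\mu$ and $\alpha-a(Q)=\mu+M$. If an item $l$ had $\mu<a_l<M$, then (2) would fail for $Q+l$ when $l\notin Q$, and for $Q-l+i'+j'$ when $l\in Q$.

Let $A:=\{l:a_l=M\}$. An $s$-set $B$ has value $\alpha$ exactly when $|B\cap A|=\rho$, for some integer $\rho$. Since $\mathcal N_-$ and $\mathcal N_+$ are nonempty,

$$1\le\rho<\min\{s,|A|\},\qquad s-\rho<|S\setminus A|.$$

Every $s$-set with $\rho$ items of $A$ thus has a neighbour in $\mathcal N_-$ and is not high. Given any $i\notin A$ and $j\in A$, choose an $s$-set $B$ with $j\in B$, $i\notin B$ and $|B\cap A|=\rho+1$. Then $B$ is high and $B-j+i$ is not, so $f_i<f_j$. Hence $A$ is a final interval and $1\notin A$.

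If $s=t$, exchanging an item of $B^0\cap A$ for item 1 gives a low set, contrary to (F3). This proves Claim 1.

*Claim 2. Let $i$ belong to a good $s$-set, where $s\le t$. If level $s$ has no low set, then $a$ is constant on $[1,i]$. If it has no high set, then $a$ is constant on $[i,n]$.*

In the first case, all $s$-subsets of $[1,s+1]$ are good, because $f([2,s+1])\le f(B^0)$. If $i>s+1$, the sets $[1,s-1]+j$ with $s\le j\le i$ are good as well.

In the second case, $f([n-s,n])\ge F_1+\delta$, so all $s$-subsets of $[n-s,n]$ are good. If $i<n-s$, the sets $[n-s+2,n]+j$ with $i\le j\le n-s+1$ are good by (F2). In both cases, comparing the values of these sets proves Claim 2.

Level $t$ contains a high set, since otherwise $B^0$ and all its neighbours would be good. By Claim 1 it contains no low set. Hence every $t$-subset of a good set is good. Since the cover is proper, every item lies in a good set of size at most $t$.

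If some level is mixed, Claim 1 gives the asserted form. Otherwise, let $u<n$ be maximal with $a$ constant on $[1,u]$. Claim 2, applied to $i=u+1$, shows that $a$ is constant on $[u+1,n]$.

Thus $E'$ lies in the union of the planes $V_u$, $1\le u<n$, of vectors constant on $[1,u]$ and on $[u+1,n]$. Being a linear space, it lies in one of them. Suppose $E'=V_u$. Then $E'$ contains the all-ones vector, so all good sets have size $t$. Take a nonconstant $a\in E'$. Level $t$ has no low set, so Claim 2 with $i=n$ makes $a$ constant, a contradiction. Therefore $\dim E'\le1$ and $\dim\Phi\ge2n-2$. Example 2.3 attains this bound. ■

For $k\in\{1,2\}$ and $u\in[1,n-1]$, define

$$\Gamma_{k,u}:=\bigl\{\bigl(|B_k(x)\cap[1,u]|,\ |B_k(x)\cap[u+1,n]|\bigr): x\text{ tight}\bigr\}.$$

**Corollary 3.2** *A minimal multiple cover for two knapsacks yields a facet if and only if it is proper and no $\Gamma_{k,u}$ lies on a line. For a cover known to be minimal, this can be decided in polynomial time from the weights and capacities alone.*

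**Proof.** A vanishing variable, or a line containing some $\Gamma_{k,u}$, gives an equation that is not a multiple of $\mathbf 1$. The converse follows from Theorem 3.1.

Facts (F1) and (F2) hold for either knapsack and do not use properness. Partition $S$ into two classes, and consider the sets with a prescribed number of items in each class. This family is connected under exchanges. By (F1) and (F2), it contains a good set exactly when its member with the smallest indices is not high and its member with the largest indices is not low. Applying this test to the partitions $\{[1,u],[u+1,n]\}$ computes all $\Gamma_{k,u}$. Applying it to the partitions $\{\{i\},S\setminus\{i\}\}$ decides properness. In total there are $O(n^3)$ tests. ■

**Example 3.3** Take $f=(5,5,5,8,9)$ and $F=(10,17)$, as in [FMW93, Example 3.2.3]. Here $\Gamma_{1,3}=\{(2,0),(0,1)\}$, so $\dim\Phi=8$. Twice the multiple cover inequality is the sum of the valid inequalities

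$$\sum_{i=1}^3x_{i1}+2x_{41}+2x_{51}\le2,\qquad \sum_{i=1}^3x_{i1}+2\sum_{i=1}^5x_{i2}\le6.$$

The second is a heterogeneous two-cover inequality in the sense of [FMW93]. ■

## 4 The Case of Three or More Knapsacks

We first bound the dimension from below. We then give a general construction of proper minimal multiple covers and use it to match this bound. The last subsection deals with coefficients and complexity.

### 4.1 A Lower Bound on the Dimension

**Theorem 4.1.1** *Every proper minimal multiple cover satisfies*

$$\dim\Phi\ \ge\ n-1+\max\left\{\binom m2,\ \left\lfloor\frac m2\right\rfloor\bigl(2\sqrt{n-1}-1\bigr)\right\}.$$

**Proof.** Take $x^0$, $t_k$ and $h_k$ from Lemma 2.2, and number the knapsacks so that $h_1<\dots<h_m=n$. The sets $B_1(x^0),\dots,B_l(x^0)$ lie in $[2,h_l]$, so

$$h_l-1\ge t_1+\dots+t_l. \tag{3}$$

Let $\pi$ be the projection onto the coordinates $(i,k)$ with $i>h_k$. By Lemma 2.2(a), the differences of unit vectors $e_{ik}-e_{1k}$ with $2\le i\le h_k$ are parallel to $\Phi$. They are linearly independent and lie in the kernel of $\pi$.

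Since $\pi(x^0)=0$, the dimension of $\pi(\Phi)$ is the linear rank of the projected tight assignments. Choose a basis among them. By properness, each coordinate is nonzero in some basis vector. Lemma 2.2(b) then shows that the basis has at least $(n-h_k)/t_k$ members, for every $k$. Therefore

$$\Delta:=\dim\Phi-(n-1)\ \ge\ \sum_{l<m}(h_l-1)+\frac{n-h_k}{t_k}\qquad\text{for all }k.$$

By (3), $\Delta\ge\binom m2$. Now put $u:=\lfloor m/2\rfloor$ and $h:=h_u-1$. By (3), some $k\le u$ has $t_k\le h/u$. For this $k$ we obtain

$$\Delta\ \ge\ (m-u)h+\frac{u(n-1-h)}h\ \ge\ u\Bigl(h+\frac{n-1}h-1\Bigr)\ \ge\ u\bigl(2\sqrt{n-1}-1\bigr).\qquad■$$

### 4.2 Multiple Covers from Exact Packing Systems

Systems of equations can be encoded in the face on which a knapsack constraint is tight; see, for example, [AT13]. On $\Phi$ the difficulty is that omitting a heavy item leaves free room, which permits exchanges. We arrange that certain items can leave one large knapsack only if another knapsack wastes all of this room. Every other knapsack must then be filled exactly.

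**Definition.** An *exact packing system* consists of disjoint finite sets $X\neq\emptyset$ and $Y$, a vector $\tau\in\mathbb Z^{X\cup Y}$, and integers $\varphi_0,\dots,\varphi_q\le0$, where $q\ge0$. A *solution* is a tuple $(C_0,\dots,C_q)$ of pairwise disjoint subsets of $X\cup Y$ with $\tau(C_k)=\varphi_k$ for all $k$. The system is *complete* if, for every $i\in X$ and every $k$, some solution has $i\in C_k$.

Take a complete system and positive integers $R_0,\dots,R_q$ such that $|C_k|\le R_k$ in every solution. Put

$$R:=\sum_kR_k,\qquad p:=2R+2,\qquad T:=5R+6,\qquad U:=1+\sum_i|\tau_i|+\sum_k|\varphi_k|.$$

We use $m=q+3$ knapsacks: those in $K:=\{0,0',1,\dots,q\}$ and one more, denoted by $*$. Set $\varphi_{0'}:=\varphi_0$ and

$$(t_k,p_k):=\begin{cases}(T,p),&k\in\{0,0'\},\\ (3R_k+4,\,0),&k\in[1,q],\end{cases}\qquad G_k:=(3t_k+p_k)U+\varphi_k,\qquad \delta:=G_0.$$

Then $G_{0'}=\delta>0$ and $0<G_k<\delta$ for $k\in[1,q]$. The item set $S$ consists of $X$, $Y$ and three kinds of auxiliary items. Each item $i$ has a *deficit* $g_i$.

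| kind | number | deficit |
|---|---|---|
| heavy | $T+1$ | $0$ |
| $i\in X$ | $\lvert X\rvert$ | $U+\tau_i$ |
| $i\in Y$ | $\lvert Y\rvert$ | $3U+\tau_i$ |
| medium | $t(K)$ | $3U$ |
| light | $2p+1$ | $4U$ |

The number of auxiliary items is $O(R)$ and depends only on $R_0,\dots,R_q$. All items except the heavy ones have positive deficit, and the light items have the largest. With $W:=g(S)+G(K)+1$, define

$$f_i:=W-g_i,\qquad F_k:=t_kW-G_k\quad(k\in K),\qquad F_*:=f(S)-\delta-F(K).$$

We have $0<f_i\le W\le F_k$ for $k\in K$. Since $|S|\ge t(K)+2$, also $F_*\ge2W-g(S)>W$. Thus every item fits into every knapsack, and the total weight exceeds the total capacity by $\delta$.

**Lemma 4.2.1** *Let $o\in S$, and let $B_k$, $k\in K$, be disjoint subsets of $S\setminus\{o\}$. Omit $o$, place $B_k$ in knapsack $k$, and place all other items in $*$. This assignment is valid if and only if one of the following holds.*

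*(A) $|B_k|=t_k$ and $g(B_k)\ge G_k$ for all $k\in K$.*

*(B) For some $l\in\{0,0'\}$, the set $B_l+o$ consists of $T$ heavy items, while $|B_k|=t_k$ and $g(B_k)=G_k$ for all $k\in K\setminus\{l\}$.*

**Proof.** The waste of $k\in K$ is $w_k=(t_k-|B_k|)W+g(B_k)-G_k$. By (1), the assignment is valid exactly when

$$w_k\ge0\quad(k\in K),\qquad w(K)\le W-g_o-\delta. \tag{4}$$

By the choice of $W$, the first condition forces $|B_k|\le t_k$ and the second forces $\sum_k(t_k-|B_k|)\le1$.

If $|B_k|=t_k$ for all $k$, then $w(K)\le g(S)-g_o-\delta$, so (4) is equivalent to (A). If $|B_l|=t_l-1$ for exactly one $l$, the second condition reads

$$g(B_l)+g_o+\sum_{k\ne l}w_k\le G_l-\delta.$$

The terms on the left are nonnegative and the right side is at most zero. All of them must therefore vanish, which is (B). Conversely, (B) implies (4). ■

**Theorem 4.2.2** *The set $S$ is a proper minimal multiple cover. If the system has $N$ solutions, then*

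$$\dim\Phi\le|S|+(m-1)|S\setminus X|+2N.$$

**Proof.** Extend $\tau$ by zero to the auxiliary items. Suppose that $B$ has $t_k$ items, of which $\lambda$ are light, $\xi$ belong to $X$ and $\eta$ are heavy. Then

$$g(B)-G_k=(\lambda-2\xi-3\eta-p_k)U+\bigl(\tau(B)-\varphi_k\bigr), \tag{5}$$

and the last term has absolute value less than $U$.

We describe two kinds of tight assignments. In the *base assignment*, each $k\in K$ receives $p_k$ light and $t_k-p_k$ medium items, and the remaining light item is omitted. Condition (A) holds because $\varphi_k\le0$. Hence $S$ is minimal.

For a solution $C$ and $l\in\{0,0'\}$, define $x(C,l)$ as follows, with $C_{0'}:=C_0$. Omit a heavy item and place $T-1$ heavy items in $l$. Give each $k\in K\setminus\{l\}$ the set $C_k$ and $p_k+2|C_k\cap X|$ light items, and fill it up to $t_k$ items with medium ones. At most $p+2R=2p-2$ light items are used. Each $k\in K\setminus\{l\}$ receives at least four medium items, since $T=3R+p+4$ and $t_k=3R_k+4$ for $k\in[1,q]$. By (5), condition (B) holds.

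In $x(C,l)$, one heavy item and at least three light items lie in $*$. Exchanging the heavy item and three light items for four medium items of some $k\in K\setminus\{l\}$ preserves (B). We call this the *heavy exchange*.

We now check properness. Auxiliary items of the same kind are interchangeable, so it suffices to place one of each kind in each knapsack.

Take the base assignment, but omit a heavy item instead of the light one. Then $*$ contains $X\cup Y$ and an item of each auxiliary kind. Every $k\in K$ contains medium items. We may replace one of them by the spare light item, or two of them by that item and any item of $Y$. Both changes increase the deficit of the knapsack and preserve (A). Finally, a heavy item enters $k$ by a heavy exchange, and by completeness every item of $X$ enters $k$ in some $x(C,l)$. So $S$ is proper.

It remains to bound the dimension. In case (A), formula (5) gives $\lambda\ge p_k+2\xi$ for each $k\in K$. There are only $2p+1$ light items, so no knapsack of $K$ contains an item of $X$. In case (B), formula (5) gives $\tau(B_k)=\varphi_k$ for $k\ne l$. Thus the sets $B_k\cap(X\cup Y)$, $k\in K\setminus\{l\}$, form a solution, while $B_l\cap X=\emptyset$.

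The tight assignments therefore have at most $2N+1$ different restrictions to $X\times K$. There are $|S|+(m-1)|S\setminus X|$ other coordinates, and the bound follows. ■

### 4.3 Faces of Small Dimension

To match Theorem 4.1.1 we need a complete system with few solutions. We divide $X$ into blocks and force the sets $C_0,\dots,C_q$ to use consecutive blocks. The position of the first block is communicated to all sets one base-$m$ digit at a time, with $O(m)$ items per digit.

**Theorem 4.3.1** *For all $3\le m<n$ we have $D(n,m)=n+\Theta(m\sqrt n+m^2)$, with absolute constants.*

**Proof.** The lower bound follows from Theorem 4.1.1. For the upper bound, put $q:=m-3$ and $\ell:=\lceil\sqrt n/m\rceil$, and let $r$ be minimal with $m^r\ge2n$. If $m\ge n^{1/4}$, then $r\le5$. Otherwise $mr=O(n^{1/4}\log n)$. In both cases

$$m(\ell+r)=O(\sqrt n+m). \tag{6}$$

Let $X$ be a nonempty set of at most $n$ elements, whose size we fix later. Divide it into $b:=\lceil|X|/\ell\rceil$ nonempty blocks $X_q,\dots,X_{q+b-1}$ of size at most $\ell$, and choose a *head* $y_\beta$ in each $X_\beta$. The set $Y$ consists of the following elements:

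- $2q$ further heads $y_\beta$, for $\beta\in[0,q-1]\cup[q+b,2q+b-1]$;
- *selectors* $c_{\nu,s}$, for $\nu\in[0,r-1]$ and $s\in[0,m-1]$;
- *pointers* $u^\pm_{\nu,j}$ and *tokens* $v^\pm_{\nu,j}$, for $\nu\in[0,r-1]$, $j\in[-m,2m]$ and both signs.

Put $\epsilon_0:=0$ and $\epsilon_k:=1$ for $k\ge1$. We impose the following conditions on the incidence vector $z$ of $C_k$, for all indices and both signs:

$$\sum_\beta z(y_\beta)=1,\qquad z(i)=z(y_\beta)\quad(i\in X_\beta), \tag{7}$$

$$\sum_sz(c_{\nu,s})=1-\epsilon_k,\qquad\sum_jz(u^\pm_{\nu,j})=\epsilon_k, \tag{8}$$

$$z(v^\pm_{\nu,j})=z(u^\pm_{\nu,j})+\sum_{s:\ j\mp s\notin[1,q]}z(c_{\nu,s}), \tag{9}$$

$$\sum_jj\,\bigl(z(u^+_{\nu,j})+z(u^-_{\nu,j})\bigr)=2k, \tag{10}$$

$$\sum_\beta\beta\,z(y_\beta)=k+\sum_\nu m^\nu\Bigl(\sum_ss\,z(c_{\nu,s})+\sum_jj\,z(u^+_{\nu,j})-k\Bigr). \tag{11}$$

These conditions have the form $Hz=\omega^k$, with an integer matrix $H$ that does not depend on $k$. We combine them by the usual digit encoding [K72]. Order the rows so that $\sum_\beta z(y_\beta)=1$ comes last, and put $\tau:=-\sum_i\Lambda^iH_i$ and $\varphi_k:=-\sum_i\Lambda^i\omega^k_i$. For a sufficiently large integer $\Lambda$, we have $\varphi_k<0$, and $\tau(C_k)=\varphi_k$ is equivalent to (7)–(11).

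Consider a solution and fix $\nu$. By (8) and (9), the set $C_0$ contains exactly one selector $c_{\nu,s_\nu}$, no pointer, and exactly the tokens $v^\pm_{\nu,j}$ with $j\mp s_\nu\notin[1,q]$. For $k\ge1$, the set $C_k$ contains no selector. It contains one pointer of each sign, with indices $j_k^+$ and $j_k^-$, and the two corresponding tokens.

Since the sets are disjoint, the maps $k\mapsto j_k^+-s_\nu$ and $k\mapsto j_k^-+s_\nu$ are permutations of $[1,q]$. By (10), their values at $k$ add up to $2k$. Induction on $k$ shows that both are the identity, so $j_k^\pm=k\pm s_\nu$.

Put $\sigma:=\sum_\nu s_\nu m^\nu$. By (7) and (11), the unique head in $C_k$ is $y_{\sigma+k}$. In particular, $0\le\sigma\le b+q-1$, and $\sigma$ determines the whole solution. Conversely, every $\sigma$ in this range has $r$ digits in base $m$, and the sets just described are disjoint and satisfy (7)–(11). There are thus exactly $b+q$ solutions. The choice $\sigma=\beta-k$ puts $X_\beta$ into $C_k$, so the system is complete.

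We may take $R_0:=\ell+7rm$ and $R_k:=\ell+4r$ for $k\ge1$. In the cover of subsection 4.2, the number $n_0:=|S\setminus X|$ then depends only on $n$ and $m$. By (6), $n_0=O(\sqrt n+m)$.

If $n_0\ge n$, Example 2.3 gives $D(n,m)\le mn_0$, which suffices. Otherwise choose $|X|=n-n_0$. Then $|S|=n$ and $b\le m\sqrt n+1$, and Theorem 4.2.2 yields

$$\dim\Phi\le n+(m-1)n_0+2(b+q)=n+O(m\sqrt n+m^2).\qquad■$$

**Remark 4.3.2** Suppose that $S\times J$ is partitioned into $d$ classes on which all equations are constant. The components of the exchange graph form such a partition. Since $d\ge\dim E$, our covers force

$$d\ge(m-1)n-O(m\sqrt n+m^2)$$

for *every* such partition. No refinement of the exchange argument can avoid this. For $m=3$ and large $n$ we obtain $d\ge2n-O(\sqrt n)$ although two of the three capacities are equal. If all three are equal, $d=3$ suffices. ■

### 4.4 Coefficients and Complexity

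For a proper minimal cover of two knapsacks, Theorem 3.1 implies that a facet containing $\Phi$ has at most three distinct coefficients. With three knapsacks, all such facets can be made to reproduce a prescribed vector.

**Theorem 4.4.1** *Let $\tau\in\mathbb Z^r$ have greatest common divisor one and $\|\tau\|_\infty\ge2$. Assume that the hyperplane $\tau^Tz=0$ is spanned by 0/1 vectors. Then there is a proper minimal multiple cover with three knapsacks and $n=20r+24$ items such that $\dim\Phi=3n-3$, and every integral inequality defining a facet that contains $\Phi$ has two coefficients differing by at least $\|\tau\|_\infty$.*

**Proof.** Take $X=[1,r]$, $Y=\emptyset$, $q=0$, $\varphi_0=0$ and $R_0=r$. This system is complete, since otherwise the hyperplane would be a coordinate hyperplane and $\|\tau\|_\infty=1$. The cover of subsection 4.2 has $r+3T+2p+2=20r+24$ items.

For $k\in\{0,0'\}$, let $\tau^k$ equal $\tau$ on $X\times\{k\}$ and zero elsewhere. By the last part of the proof of Theorem 4.2.2, both vectors are equations. We show that $\mathbf 1,\tau^0,\tau^{0'}$ form a basis of $E$. They are clearly linearly independent.

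Let $a\in E$. The base assignment places all heavy items in $*$, so $a$ is constant on $S\times\{*\}$ by Lemma 2.2. Subtract a multiple of $\mathbf 1$ to make it zero there. For $k\in\{0,0'\}$, we may choose the base assignment so that the medium item of largest index lies in $k$. Lemma 2.2 then shows that $a_{ik}$ has one value $\mu_k$ on all light and medium items. By the heavy exchange, it has the same value on all heavy items.

The empty set is a solution. Comparing $x(\emptyset,l)$ with the base assignment gives $\mu_l=0$ for both $l$. The assignments $x(C,l)$ now give $\sum_{i\in C}a_{ik}=0$ for both $k$ whenever $\tau(C)=0$. By the spanning assumption, $a$ is a multiple of $\tau$ on each $X\times\{k\}$. This proves that the three vectors form a basis, and $\dim\Phi=3n-3$.

An integral normal of a facet containing $\Phi$ therefore has the form $\gamma\mathbf 1+\gamma_0\tau^0+\gamma_{0'}\tau^{0'}$. The coordinates of $*$ show that $\gamma$ is an integer. Since $\tau$ has greatest common divisor one, $\gamma_0$ and $\gamma_{0'}$ are integers too. Some $\gamma_k$ is nonzero, because $\Phi$ is not a facet. For a suitable $i$, the coefficients $\gamma$ and $\gamma+\gamma_k\tau_i$ differ by at least $\|\tau\|_\infty$. ■

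**Corollary 4.4.2** *For infinitely many $n$ there is a proper minimal multiple cover with $n$ items and three knapsacks such that every facet containing $\Phi$ needs an integer coefficient of size $n^{\Omega(n)}$.*

**Proof.** By a theorem of Alon and Vu [AV97], in the form of [Z00, Corollary 26], there are full-dimensional 0/1 polytopes in $\mathbb R^r$ having a facet whose primitive integral normal has an entry of absolute value $r^{r/2-o(r)}$. Complement variables so that this facet contains the origin, and apply Theorem 4.4.1 to its normal. ■

By Hadamard's inequality, coefficients of size $n^{O(n)}$ suffice for every 0/1 polytope in $\mathbb R^{3n}$. The corollary is thus best possible up to the constant in the exponent.

Finally, forced waste also makes the condition of Theorem 2.1 hard to check.

**Theorem 4.4.3** *For every fixed $m\ge3$, the following problem is NP-complete. Given a multiple cover for $m$ knapsacks of equal capacity, together with a tight assignment omitting a lightest item, decide whether $\Phi$ is a facet.*

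**Proof.** Membership in NP follows from Theorem 2.1. We reduce from subset sum [K72]: given positive integers $s_1,\dots,s_q\le\delta$, decide whether some of them add up to $\delta$.

Put $t:=q+2$ and $W:=\sum_is_i+6\delta$. All capacities are $tW-\delta$. The weights are $f_i=W-g_i$, with the following deficits:

- $q$ items of deficits $s_1,\dots,s_q$;
- four items of deficit $2\delta$;
- $m-3$ *special* items of deficit $\delta$;
- $(m-1)(t-1)+1$ items of deficit zero.

There are $mt+1$ items, and their total weight exceeds the total capacity by $\delta$. Omit an item of deficit $2\delta$. Distribute the other three and the special items, one to each knapsack, and fill every knapsack up to $t$ items. This is the required tight assignment.

Suppose that $\Phi$ is a facet. By Theorem 2.1, some tight assignment places at most $t-1$ items in one knapsack, whose waste is then at least $W-\delta$. By (1), this knapsack holds exactly $t-1$ items and all others have no waste. Each of the others holds at least $t$ items. Hence $m-2$ of them hold exactly $t$ items, of total deficit $\delta$. One of these contains no special item, and its nonzero deficits solve the subset sum instance.

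Conversely, take a solution of that instance. Omit an item of deficit zero and place $t-1$ such items in one knapsack. Place the solution in a second knapsack and the special items in $m-3$ further ones, and fill each of these up to $t$ items with items of deficit zero. By (1), the remaining $t+1$ items fill the last knapsack exactly. By Theorem 2.1, $\Phi$ is a facet. ■

## 5 Conclusions

For two knapsacks, the criterion of [FMW93] can be replaced by a polynomial-time collinearity test, and a proper minimal multiple cover misses being a facet by at most one dimension. From three knapsacks on, the complications suspected there are real. For fixed $m\ge3$, the face of a proper minimal cover can have only a fraction $1/m+o(1)$ of the full dimension, and Theorem 4.3.1 gives the exact order of the remainder. We leave open the constant in front of $\sqrt n$, already for three knapsacks.
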